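# Damped SafeMPO: Sharp Convergence Rates for Incremental Safety Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning often has to start from an unsafe policy. SafeMPO (Mattick et al., 2026) rewards each gain in safety through a logarithmic barrier inside a KL trust region. Its main theorem asserts geometric convergence to the safe set, and the argument gives the worst-case ratio $1-e^{-\Delta/\kappa}$ for reward range $\Delta$ and barrier weight $\kappa$. We show that this theorem is false in general and replace it with stronger, sharp guarantees. Above an exact threshold on $\kappa$, the original iteration reaches the best safe distribution in finitely many steps. Without that condition it can stop at an unsafe distribution or be arbitrarily slow. Any positive floor on the temperature restores geometric convergence, and an explicit floor gives the limiting ratio $\Delta/(\kappa+\Delta)$. The dependence of the iteration count on $\Delta/\kappa$ thus drops from exponential to linear. We prove matching lower bounds, add a reward guarantee, and extend the rate to the true cost of an MDP whose critics change with the policy.

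## 1 Introduction

Reinforcement learning (RL) improves a policy by trial and error, and in many applications some errors are unacceptable. A constrained Markov decision process (CMDP) expresses this as

$$\max_\pi R(\pi)\quad\text{s.t.}\quad C(\pi)\le B, \tag{1}$$

where $R$ and $C$ are the expected discounted reward and cost. Early in training, a trust region around the current policy may contain no feasible policy. SafeMPO therefore asks only that each policy be safer than its predecessor, and adds the logarithm of the improvement to the objective. Theorem 4 of Mattick et al. (2026) states that this process converges geometrically to the feasible set.

Strict improvement can nevertheless lead to a dead end. Suppose an agent has three routes: one is safe, one is slightly unsafe but pays well, and one is very dangerous. The agent usually takes the second. Abandoning the third is a large gain in safety, so the barrier is satisfied by an update that puts all probability on the second route. The safe route now has probability zero, and no later KL-bounded update can recover it.

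We prevent this by keeping the temperature of the update above a fixed floor. The barrier then tunes its own step size: a step that gains little safety must move the policy closer, in KL divergence, to every safe distribution. Only a limited amount of such progress is available. This gives a rate that we show to be sharp, and the same mechanism works when both critics are re-evaluated after every step.

## 2 Related Work

Several methods approach feasibility through local updates. CPO (Achiam et al., 2017) minimizes cost when its subproblem is infeasible. CVPO (Liu et al., 2022) adds a cost constraint to the E-step of MPO (Abdolmaleki et al., 2018). BAR-CPO (Wang & Ni, 2026) prescribes the fraction of the violation that a step should remove, and bounds the next safety margin up to a surrogate error. Ding et al. (2023) and Lu et al. (2026) prove last-iterate convergence to the solution of (1) for Lagrangian methods. Our subject is instead the speed of monotone safety improvement, and the closest result is Theorem 4 of Mattick et al. (2026).

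A barrier on the decrease of the objective goes back to the method of centers (Huard, 1967; Renegar, 1988), whose contraction ratio has the same form as our limiting ratio. Gruntkowska et al. (2025) prove finite termination of repeated minimization over balls and also treat Bregman balls. For Euclidean balls, Richtárik & Li (2026, Theorem 3.4) obtain a rate $e^{-cn^2}$ by telescoping distances and applying Jensen's inequality. We use both arguments, together with the three-point identity of Chen & Teboulle (1993). The ball-proximal results concern a single objective, so the distance to a solution always decreases. Here the reward can push the iterates away from the safe set, which causes both the failure above and the dependence on $\Delta/\kappa$.

For MDPs we follow the use of distribution mismatch in Xiao (2022), who proves linear convergence of unconstrained policy mirror descent with geometrically growing step sizes. KL penalties and temperature floors are standard devices. Our contribution is the analysis of their interaction with the improvement barrier.

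## 3 Damped SafeMPO

Let $q_0$ be a distribution on a measurable space of state-action pairs. Let $V=-G\ge0$ be the *violation*, that is, the negative safety log-likelihood. We assume that $V$ is $q_0$-integrable and not almost surely constant. The safe set is $S=\{V=0\}$. The reward critics $Q_k$ are bounded and measurable, with $\sup Q_k-\inf Q_k\le\Delta$.

After eliminating its slack variable, the E-step of Mattick et al. (their Eq. 9) is

$$q_{k+1}\in\operatorname*{argmax}_q\ \big\{\mathbb E_q[Q_k]+\kappa\log K(q,q_k)\ :\ KL(q\|q_k)\le\varepsilon\big\}, \tag{2}$$

where $\kappa,\varepsilon>0$ and the logarithm of a nonpositive number is $-\infty$. Their linear safety function is $K_0(q,\pi)=\mathbb E_\pi V-\mathbb E_qV$. They call $K$ *safety order preserving* if it has the same sign as $K_0$. As in their paper, the barrier is dropped if $V$ becomes almost surely constant. We write

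$$v_k=\mathbb E_{q_k}V,\qquad x_k=v_k-v_{k+1},\qquad \tau_0=\frac\kappa\varepsilon+\frac{\Delta}{\sqrt{2\varepsilon}}.$$

### 3.1 The Undamped E-Step

The proof of their Theorem 4 replaces a safe comparator by its projection onto the trust region, but then uses the resulting inequality for the original comparator. This gap cannot be closed under the stated hypotheses.

**Theorem 1.** *Let $K=K_0$ and $Q_k=Q$.*

*(a) Suppose $Q\le Q^\star+LV$ for constants $Q^\star$ and $L\ge0$, and $O=\{V=0,\ Q=Q^\star\}$ has mass $q_0(O)=e^{-D}>0$. If $\kappa\ge Lv_0$, then $q_n(O)=1$ for all $n\ge D/\varepsilon$. For $1\le n<D/\varepsilon$,*

$$v_n\le v_0\Big(1+\frac{(\kappa-Lv_0)\,n}{\tau_0\,(D-n\varepsilon)}\Big)^{-n}.$$

*(b) For all positive $\kappa,\varepsilon,\Delta,L,v_0$ with $\kappa<Lv_0$, some three-point instance satisfies the other hypotheses of (a) and has $v_n=v_1>0$ for all $n\ge1$.*

*(c) For all positive $\kappa,\varepsilon,\Delta$ and every positive sequence $\delta_n\to0$, there is an instance with bounded $V$ and $q_0(S)\ge1/3$ in which every $q_n$ is equivalent to $q_0$, yet $v_n>\delta_n$ infinitely often.*

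Proofs are in Appendix A. Every finite batch containing a safe point admits a finite $L$. Above the threshold, part (a) thus improves geometric feasibility to exact feasibility and optimality in finitely many steps. Part (c) shows that assuming full support does not rescue the general claim.

### 3.2 The Damped E-Step

The repair stays within the class of safety order preserving functions.

**Definition 1** (Damped safety function). *For $\tau\ge0$ and $KL(q\|\pi)<\infty$, let*

$$K_\tau(q,\pi)=K_0(q,\pi)\,e^{-\tau KL(q\|\pi)/\kappa},\qquad \bar\tau=\max\{\tau,\tau_0\}.$$

Using $K_\tau$ subtracts $\tau KL(q\|q_k)$ from the objective of (2). This acts as a floor on the temperature.

**Theorem 2.** *Let $K=K_\tau$, and let $V$ be nonconstant under $q_k$. Then (2) has a solution. For any solution, put $\lambda_k=\kappa/x_k$ and $f_k=Q_k-\lambda_kV$. There is a temperature $\nu_k\in[\tau,\bar\tau]$ with the following properties.*

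1. *If $\nu_k>\tau$, then $KL(q_{k+1}\|q_k)=\varepsilon$.*
2. *If $\nu_k>0$, then $dq_{k+1}\propto e^{f_k/\nu_k}\,dq_k$.*
3. *If $\nu_k=0$, then $q_{k+1}$ is concentrated where $f_k$ equals its $q_k$-essential supremum.*

For $\tau>0$, all iterates are therefore equivalent to $q_0$, and $v_k$ decreases strictly. Our main result is the following, proved in Appendix B.

**Theorem 3.** *Let $K=K_\tau$ with $\tau>0$. Let $u$ be any distribution with $D=KL(u\|q_0)<\infty$ and $\mathbb E_uV<v_0$. Put $g_n=v_n-\mathbb E_uV$.*

*(a) For arbitrary critics $Q_k$ and all $n\ge1$,*

$$g_n\le g_0\Big(1-\frac{\kappa}{\kappa+(\bar\tau/\tau)\Delta+\bar\tau D/n}\Big)^n.$$

*In particular, if $\tau\ge\tau_0$,*

$$g_n\le g_0\,\rho_n^{\,n},\qquad \rho_n=\frac{\Delta+\tau D/n}{\kappa+\Delta+\tau D/n}. \tag{3}$$

*(b) If $Q_k=Q$ and $g_n\ge0$, then $\mathbb E_{q_n}Q\ge\mathbb E_uQ-\bar\tau D/n$.*

*(c) If $V\ge\delta>0$ outside $S$ and $v_k\le\frac{\kappa\delta}{2(\kappa+\Delta)}$, then*

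$$v_{k+1}\le2v_k\exp\Big(-\frac{\kappa\delta}{2\bar\tau v_k}\Big).$$

**Corollary 1.** *If $\tau\ge\tau_0$ and $\ell>0$, then $g_n\le e^{-\ell}g_0$ whenever*

$$n\ge\Big(1+\frac\Delta\kappa\Big)\ell+\sqrt{\frac{\tau D\ell}{\kappa}}.$$

The previously claimed ratio corresponds to about $e^{\Delta/\kappa}\ell$ iterations. For $\Delta/\kappa=10$, the coefficient of $\ell$ falls from about $22{,}000$ to $11$.

If $q_0(S)>0$, we may take $u=q_0(\cdot\,|\,S)$, so that $g_n=v_n$ and $D=\log(1/q_0(S))$. Conditioning on the nearly best safe points instead, part (b) gives $\liminf_n\mathbb E_{q_n}Q\ge\operatorname{ess\,sup}_SQ$. On a finite batch with a safe point, part (c) shows that $1/v_n$ eventually grows like a tower of exponentials.

**Remark 1.** Suppose there are $m$ violations $V_1,\dots,V_m$, each with its own barrier of weight $\kappa$, and the penalty $\tau KL$ is subtracted once. If $u$ is safe for all of them, Theorem 3(a) holds for each. The only change is that $m\kappa$ replaces $\kappa$ in the definition of $\tau_0$.

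Damping also gives convergence for nonlinear safety functions.

**Proposition 1.** *Let $K$ be safety order preserving and concave in its first argument. Suppose that, along sequences of pairs with $K_0>0$, we have $K\to0$ if and only if $K_0\to0$. Then every sequence generated by (2) with $Ke^{-\tau KL/\kappa}$, $\tau>0$, satisfies $v_n\to\operatorname{ess\,inf}_{q_0}V$.*

### 3.3 Policy-Dependent Critics

The theorem of Mattick et al. holds the cost critic fixed. We now remove this restriction.

Consider a finite MDP with discount $\gamma\in[0,1)$ and nonnegative costs, in which not all policies have the same cost. Let the start distribution $\mu$ and the initial policy $\pi_0$ have full support. Let $Q_k$ and $C_k$ be the exact reward and cost action-value functions of $\pi_k$, and let $\Delta$ bound the range of every $Q_k(s,\cdot)$. The next policy maximizes

$$\mathbb E_{s\sim\mu}\big[\langle q,Q_k\rangle-\tau KL(q\|\pi_k)\big]+\kappa\log\mathbb E_{s\sim\mu}\langle\pi_k-q,C_k\rangle \tag{4}$$

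over policies $q$ with $\mathbb E_\mu KL(q\|\pi_k)\le\varepsilon$. Inner products and divergences are taken over actions at $s$. The cost critic is not truncated. For $B=0$, this agrees up to scale with the likelihood of Mattick et al.

Let $d^u$ be the normalized discounted state distribution of a policy $u$, and define

$$\zeta=\frac{\Delta^2}{16\kappa\tau},\qquad\beta=1-\gamma-\gamma\zeta,\qquad\chi=\max_s\frac{d^u(s)}{\mu(s)},\qquad\chi'=\chi+(\chi-1)\zeta.$$

**Theorem 4.** *Choose $\tau\ge\tau_0$ large enough that $\beta>0$. Then the true cost $C(\pi_k)$ decreases strictly. For any policy $u$, let $D=\mathbb E_{d^u}KL(u\|\pi_0)$ and $g_n=C(\pi_n)-C(u)$. If $g_0>0$, then*

$$g_n\le g_0\Big(1-\frac{\beta\kappa}{\chi'\kappa+\Delta+\tau D/n}\Big)^n. \tag{5}$$

*If $g_{n-1}\ge0$, then also*

$$\frac1n\sum_{k<n}\big(R(u)-R(\pi_k)\big)\le\frac{(2+4\zeta)\chi\kappa+\tau D/n}{1-\gamma}. \tag{6}$$

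**Corollary 2.** *If (1) is feasible, then $\max\{C(\pi_n)-B,0\}$ tends to zero geometrically. If (1) is strictly feasible, the iterates become feasible after finitely many steps and remain so.*

For one state and $\gamma=0$, the bound (5) is exactly (3). For $\Delta=0$, its ratio tends to $1-(1-\gamma)/\chi$, which is the ratio of Xiao (2022), while every step stays in a trust region of fixed radius.

### 3.4 Implementation

With $\pi=q_k$, the multipliers of the damped step minimize the convex function

$$H(\lambda,\nu)=\nu\log\mathbb E_\pi e^{(Q_k-\lambda V)/\nu}+\nu\varepsilon+\lambda\,\mathbb E_\pi V-\kappa\log\lambda \tag{7}$$

over $\lambda>0$ and $\nu\ge\tau$. Indeed, for the corresponding Gibbs distribution $q$, its partial derivatives are $K_0(q,\pi)-\kappa/\lambda$ and $\varepsilon-KL(q\|\pi)$. Damping thus changes a single bound in the existing dual solver.

## 4 Worst-Case Instances

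The rate (3) cannot be substantially improved for this iteration. Both constructions below use a fixed reward and a safe comparator. They are given in Appendix C.

**Theorem 5.** *Fix $\kappa>0$, $\Delta\ge0$ and $n\ge1$.*

*(a) For every $\varepsilon>0$, $\tau\ge\tau_0$ and $D\ge1$, some instance with $q_0(S)=e^{-D}$ has $v_n/v_0\ge\frac12\rho_n^{\,8n}$.*

*(b) For every $A>0$, the supremum of $v_n/v_0$ over all $\varepsilon>0$, all $\tau\ge\tau_0$ and all finite instances with $\tau\log(1/q_0(S))\le A$ equals*

$$\Big(\frac{\Delta+A/n}{\kappa+\Delta+A/n}\Big)^n.$$

Part (a) shows that the exponent in (3) is correct up to absolute constants at every radius. Part (b) shows that (3) is exactly the best bound in terms of $\kappa$, $\Delta$, $\tau D$ and $n$. Its construction uses large radii.

## 5 Discussion

All results assume that the M-step copies the E-step exactly, and Theorem 4 assumes exact critics. We do not claim that the factor $\bar\tau/\tau$ for small floors is optimal, nor the dependence on $\chi$ and $\gamma$.

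For $B>0$, Theorem 4 gives feasibility but not convergence to the solution of (1), because the iteration keeps reducing cost below the budget. Truncating the critic at $B$ does not resolve this. Suppose a forced first action costs $B$, and the agent then chooses between final actions of cost $0$ and $B$. In both states $\max\{C_k-B,0\}$ is independent of the action, although for $\gamma>0$ only the free action is feasible.

## 6 Conclusions and Future Work

A logarithmic barrier guarantees that every step is safer, but it does not by itself guarantee convergence to safety. We found a threshold above which the original iteration terminates at the best safe distribution. With a temperature floor, we obtained a sharp general rate, a reward guarantee, and an extension to policy-dependent critics. Natural next questions are the effect of sampled critics and the design of an incremental rule that spends a positive budget optimally.

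## A Proofs

*Proof of Theorem 2.* Write $\pi=q_k$ and drop the index $k$. Let $F(q)=\mathbb E_qQ+\kappa\log K_0(q,\pi)$. It is concave on the convex set $P=\{q:KL(q\|\pi)<\infty,\ K_0(q,\pi)>0\}$. Mixing $\pi$ with a small amount of $\pi(\cdot\,|\,V<\mathbb E_\pi V)$ gives a point of $P$ with $KL<\varepsilon$.

The densities in the KL ball form a closed, convex, uniformly integrable subset of $L^1(\pi)$, so the ball is weakly compact. Both $\mathbb E_qV$ and $KL(q\|\pi)$ are weakly lower semicontinuous, and $\mathbb E_qQ$ is weakly continuous. Hence a maximizer $q$ exists.

A concave program with finite value and a strictly satisfiable convex constraint has a nonnegative Lagrange multiplier with complementary slackness (Luenberger, 1969, §8.3). Thus $q$ maximizes $F-\nu KL(\cdot\|\pi)$ on $P$ for some $\nu\ge\tau$, and property 1 holds.

Let $u$ have bounded density with respect to $\pi$. Compare $q$ with $(1-t)q+tu$, use convexity of KL, and let $t\downarrow0$. This gives

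$$\mathbb E_uf-\nu KL(u\|\pi)\le\mathbb E_qf-\nu KL(q\|\pi).$$

If $\nu>0$, take $du\propto e^{f/\nu}d\pi$. The inequality becomes $KL(q\|u)\le0$, which is property 2. If $\nu=0$, take $u=\pi(\cdot\,|\,f>a)$ and let $a\uparrow\operatorname{ess\,sup}f$ to get property 3.

For $\nu>0$, the Gibbs form can be written as

$$\nu\log\frac{dq}{d\pi}=f-\mathbb E_qf+\nu KL(q\|\pi). \tag{8}$$

Integrating against any $u$ with $KL(u\|\pi)$ and $\mathbb E_uV$ finite gives

$$\nu\big(KL(u\|\pi)-KL(u\|q)\big)=\mathbb E_uf-\mathbb E_qf+\nu KL(q\|\pi). \tag{9}$$

Take $u=\pi$ and apply Pinsker's inequality:

$$\nu\big(KL(q\|\pi)+KL(\pi\|q)\big)=\kappa+\mathbb E_qQ-\mathbb E_\pi Q\le\kappa+\Delta\sqrt{KL(q\|\pi)/2}.$$

If $\nu>\tau$, then $KL(q\|\pi)=\varepsilon$, and so $\nu\le\tau_0$. ∎

**Lemma 1.** *Let $g_0>\dots>g_n>0$. If the numbers $s_k=g_{k+1}/(g_k-g_{k+1})$, $0\le k<n$, have mean at most $s$, then $g_n/g_0\le(s/(1+s))^n$.*

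*Proof.* We have $g_{k+1}/g_k=s_k/(1+s_k)$, and $\log(s/(1+s))$ is increasing and concave. Apply Jensen's inequality. ∎

*Proof of Theorem 1(a).* We have $\lambda_k\ge\kappa/v_0\ge L$, with $\lambda_k>L$ if $v_{k+1}>0$. Moreover $f_k=Q^\star$ on $O$, and

$$\mathbb E_{q_{k+1}}f_k\le Q^\star-(\lambda_k-L)v_{k+1}.$$

At the first step with $\nu_k=0$, we still have $q_k(O)>0$, so the left side is at least $Q^\star$. This forces $v_{k+1}=0$ and then $q_{k+1}(O)=1$. By absolute continuity, all later iterates stay on $O$.

Suppose instead that $\nu_0,\dots,\nu_{n-1}>0$, so that $q_n(O)<1$. With $s_k=v_{k+1}/x_k$, equation (8) gives

$$\log\frac{q_{k+1}(O)}{q_k(O)}\ge\varepsilon+\frac{(\kappa-Lx_k)s_k}{\nu_k}\ge\varepsilon+\frac{(\kappa-Lv_0)s_k}{\tau_0}.$$

The left sides sum to less than $D$. Hence $n<D/\varepsilon$, and Lemma 1 gives the stated bound. ∎

*Proof of Theorem 1(b).* Choose $h>0$ with $h<v_0-\kappa/L$ and $Lh\le\Delta$. On the points $0,1,2$, set

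$$q_0=(m,1-2m,m),\qquad V=(0,h,W),\qquad Q=(0,Lh,0).$$

Here $m>0$ satisfies $1-2m\ge e^{-\varepsilon}$, and $W>0$ is chosen so that $\mathbb E_{q_0}V=v_0$. Then $Q\le LV$ and $O=\{0\}$.

The point mass $p$ at $1$ lies in the trust region. At $p$, the gradient of $F$ is $f=Q-\lambda V$ with $\lambda=\kappa/(v_0-h)<L$, and $f$ has its unique maximum at $1$. Concavity gives $F(q)\le F(p)+\mathbb E_qf-f(1)<F(p)$ for $q\ne p$. Hence $q_1=p$, and absolute continuity gives $q_n=p$ for all $n\ge1$. ∎

*Proof of Theorem 1(c).* On $\{*\}\cup[0,2]$, let $q_0$ put mass $1/3$ on $*$ and density $1/3$ on $[0,2]$. Fix $Q(*)=V(*)=0$ and $c=\Delta/2$. Call $(Q,V)$ *admissible* if $0\le Q\le\Delta$ and there is an interval $I\subseteq[0,1]$ of positive length such that:

- on $I$, we have $V=0$ and $Q=c$;
- on $[0,2]\setminus I$, the function $V$ takes finitely many positive values and $Q$ has null level sets.

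We start from $I=[0,1]$, with $V=1$ and $Q(z)=\Delta z/4$ on $(1,2]$. We need two facts.

*Stability.* If the first $T$ temperatures are positive, they remain positive under small uniform changes of $(Q,V)$, and the log-densities of $q_1,\dots,q_T$ vary continuously in the uniform norm. Indeed, a step has positive temperature exactly when (7) has a stationary point in $(0,\infty)^2$. The solution $q\neq\pi$ is then unique by strict concavity, and it determines $\lambda$ and $\nu$. So $H$ has a unique minimizer. Small uniform changes of $Q$, $V$ and $\log(d\pi/dq_0)$ change $H$ little on a small disc around that minimizer, so a nearby minimizer persists. Now induct on the step.

*Termination.* An admissible instance has a first index $T$ with $\nu_T=0$. At that index, $q_{T+1}(I)=1$ and $f_T\le c$ almost surely. The second claim holds because, up to null sets, the only level sets of $f_T$ with positive mass are $I$ and $\{*\}$. For the first, suppose all temperatures are positive. Since $x_k\to0$, we have $\lambda_k\to\infty$, so eventually $f_k\le c$. Then (8) gives $q_{k+1}(I)\ge e^\varepsilon q_k(I)$ for all large $k$, which is impossible.

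Given an admissible instance with $\sup Q<\Delta$, we now find an arbitrarily close admissible instance with $v_N>\delta_N$ for some arbitrarily large $N$.

*Step 1.* Since $e^{-\varepsilon}\le q_T(I)<1$, we can choose $\sigma$ with $\sigma q_T(I)<e^{-\varepsilon}<\sigma<1$. Split $I$ into intervals $U$ and $I'$ with $|U|=\sigma|I|$, and raise $Q$ on $U$ by $\xi>0$. Write $q_k^\xi$ for the new iterates.

For small $\xi$, stability gives $q_T^\xi(U)<e^{-\varepsilon}$. A zero temperature at step $T$ would put all mass on $U$ and so violate the trust region. Hence the first $T+1$ temperatures are positive.

We claim that $q^\xi_{T+1}(I)\to1$ as $\xi\to0$. Let $f_T\le c$ be the unperturbed function, and put $w=\mathbb E_qV/v_T^\xi$. Up to a constant and a uniform $o(1)$, the perturbed objective is

$$\mathbb E_qf_T+\kappa\big(w+\log(1-w)\big).$$

For fixed $t\in(0,1)$, the distribution $(1-t)q_T^\xi(\cdot\,|\,I)+tq_T^\xi$ is feasible for small $\xi$. Its value is $c-O(t)$, so the optimal value tends to $c$. Since $w+\log(1-w)\le-w^2/2$, the optimizers satisfy $w\to0$ and $\mathbb E_qf_T\to c$. This proves the claim.

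The density of $q^\xi_{T+1}$ is larger on $U$ than on $I'$. We can therefore fix $\xi$ so small that $q^\xi_{T+1}(U)>e^{-\varepsilon}$, and that $\kappa V/v^\xi_{T+1}\ge2\Delta$ wherever $V>0$.

*Step 2.* On $U$, set $V=h>0$ and add $\eta z$ to $Q(z)$, with $\eta>0$. The result is admissible with interval $I'$. Write $q_k$ for its iterates.

For all small $h$ and $\eta$, stability shows that $p=q_{T+1}(\cdot\,|\,U)$ is feasible at step $T+1$. The gradient at $p$ is $f=Q-\kappa V/(v_{T+1}-h)$. It is at most $c$ outside $U$, at least $c+\xi/2$ on $U$, and varies by at most $\eta$ on $U$. By concavity,

$$0\le F(q_{T+2})-F(p)\le\eta-\tfrac\xi2\,q_{T+2}(U^c).$$

Fix $h$, and take $N$ as large as desired with $\delta_N<h/2$. The data processing inequality gives

$$q_{k+1}(U^c)\log\frac1{q_k(U^c)}\le\varepsilon+\log2.$$

Applying this $N$ times shows that $q_{T+2+N}(U^c)\to0$ as $\eta\to0$. For small $\eta$ we obtain $v_N\ge v_{T+2+N}>h/2>\delta_N$.

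*Conclusion.* Since $v_N>0$, the termination fact shows that the first $N$ temperatures are positive. By stability, this property and the inequality $v_N>\delta_N$ hold in a uniform neighborhood of the instance. Repeat the construction with $N\to\infty$. Choose the changes summable, with total less than $\Delta/2$, and so small that the limit lies in all of these neighborhoods. The limit is the required instance. ∎

## B Convergence

*Proof of Theorem 3.* (a) Assume $g_n>0$, since otherwise there is nothing to prove. Put $D_k=KL(u\|q_k)$ and $s_k=g_{k+1}/x_k>0$. By (9), each $D_k$ is finite and

$$D_k-D_{k+1}\ge\frac{\lambda_kg_{k+1}-\Delta}{\nu_k}\ge\frac{\kappa s_k}{\bar\tau}-\frac\Delta\tau.$$

Summing and using $D_n\ge0$ gives

$$\frac\kappa n\sum_{k<n}s_k\le\frac{\bar\tau}{\tau}\Delta+\frac{\bar\tau D}{n}.$$

Apply Lemma 1.

(b) We have $dq_n\propto e^{aQ-bV}dq_0$ with $a=\sum_{k<n}1/\nu_k\ge n/\bar\tau$ and $b>0$. Hence

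$$a\,(\mathbb E_uQ-\mathbb E_{q_n}Q)+b\,g_n=D-KL(u\|q_n)-KL(q_n\|q_0)\le D.$$

(c) Markov's inequality gives $q_k(S)\ge1/2$. Since $\lambda_k\ge\kappa/v_k$, we also have $\lambda_k\delta-\Delta\ge\kappa\delta/(2v_k)$. Outside $S$, therefore,

$$\frac{dq_{k+1}}{dq_k}\le\frac{e^{(\Delta-\lambda_k\delta)/\nu_k}}{q_k(S)}\le2\exp\Big(-\frac{\kappa\delta}{2\bar\tau v_k}\Big).$$

Multiply by $V$ and integrate. ∎

Corollary 1 follows from $\rho_n^{\,n}\le\exp\big(-\kappa n^2/((\kappa+\Delta)n+\tau D)\big)$.

For Remark 1, mixing $q_k$ with its conditional on the common safe set improves all violations at once. The proof of Theorem 2 then applies with $f_k=Q_k-\sum_i\lambda_{i,k}V_i$, and its last display has $m\kappa$ in place of $\kappa$. In part (a), $\kappa s_k$ becomes $\kappa\sum_is_{i,k}$. All terms are positive, so we may keep just one.

*Proof of Proposition 1.* Suppose $\operatorname{ess\,inf}V<a<\lim v_k$. Let $u=q_0(\cdot\,|\,V\le a)$, $D_k=KL(u\|q_k)$ and $F_k(q)=\mathbb E_qQ_k+\kappa\log K(q,q_k)$.

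As in Theorem 2, $q_{k+1}$ maximizes $\Phi=F_k-\nu_kKL(\cdot\|q_k)$ for some $\nu_k\ge\tau$ satisfying property 1. Assume $D_k<\infty$, and put $q^t=(1-t)q_{k+1}+tu$. Then

$$(1-t)KL(q_{k+1}\|q_k)+tD_k-KL(q^t\|q_k)=(1-t)KL(q_{k+1}\|q^t)+t\,KL(u\|q^t).$$

Together with concavity of $F_k$ and $\Phi(q_{k+1})\ge\Phi(q^t)$, this gives $\Phi(q_{k+1})\ge\Phi(u)+\nu_kKL(u\|q^t)$. Let $t\downarrow0$ and use lower semicontinuity:

$$D_k-D_{k+1}\ge KL(q_{k+1}\|q_k)+\frac{F_k(u)-F_k(q_{k+1})}{\nu_k}.$$

In particular, every $D_k$ is finite. Since $x_k\to0$, we have $K(q_{k+1},q_k)\to0$, while $K(u,q_k)$ stays bounded away from zero. The numerator therefore eventually exceeds $1$. From then on $D_k-D_{k+1}\ge\min\{\varepsilon,1/\tau\}$, which contradicts $D_k\ge0$. ∎

*Proof of Theorem 4.* We use the performance difference identity (Kakade & Langford, 2002),

$$(1-\gamma)\big(C(\pi)-C(\pi_k)\big)=\mathbb E_{d^\pi}\langle\pi-\pi_k,C_k\rangle, \tag{10}$$

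and its analogue for rewards.

*The update.* By (10), $C_k$ depends on the action in some state, since otherwise all policies would have the same cost. For $\pi^\lambda\propto\pi_ke^{(Q_k-\lambda C_k)/\tau}$, the continuous function $x(\lambda)=\mathbb E_\mu\langle\pi_k-\pi^\lambda,C_k\rangle$ thus has a positive limit as $\lambda\to\infty$. Choose $\lambda>0$ with $\lambda x(\lambda)=\kappa$. Then $\pi^\lambda$ satisfies the first-order conditions of the strictly concave objective (4), so it is the unique maximizer without the trust region.

Put $x_k=x(\lambda)$ and $f=Q_k-\lambda C_k$. At each state, let $y=\langle\pi_k-\pi^\lambda,C_k\rangle$, let $J=KL(\pi^\lambda\|\pi_k)+KL(\pi_k\|\pi^\lambda)$, and let $t$ be the total variation distance between the two policies. Applying (9) at that state gives

$$\tau J=\langle\pi^\lambda-\pi_k,f\rangle\le\Delta t+\lambda y. \tag{11}$$

With $e=\mathbb E_\mu KL(\pi^\lambda\|\pi_k)$, the inequalities of Pinsker and Jensen give $\tau e\le\kappa+\Delta\sqrt{e/2}$. If $e>\varepsilon$, this would imply $\tau<\tau_0$. So $\pi^\lambda$ lies in the trust region, and $\pi_{k+1}=\pi^\lambda$.

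*Monotonicity.* Pinsker's inequality gives $J\ge4t^2$. By (11),

$$\lambda y\ge4\tau t^2-\Delta t\ge-\frac{\Delta^2}{16\tau}.$$

Thus $y\ge-\zeta x_k$ at every state. The measure $d^{\pi_{k+1}}-(1-\gamma)\mu$ is nonnegative with mass $\gamma$, so (10) yields

$$(1-\gamma)(g_k-g_{k+1})=\mathbb E_{d^{\pi_{k+1}}}y\ge\beta x_k>0. \tag{12}$$

*The rate.* Since $y+\zeta x_k\ge0$, we have $\mathbb E_{d^u}y\le\chi(1+\zeta)x_k-\zeta x_k=\chi'x_k$. Put $D_k=\mathbb E_{d^u}KL(u\|\pi_k)$. By (9) and (10),

$$\tau(D_k-D_{k+1})\ge\mathbb E_{d^u}\langle u-\pi_{k+1},f\rangle\ge-\Delta+\lambda\big((1-\gamma)g_k-\chi'x_k\big).$$

Assume $g_n>0$ and put $z_k=(1-\gamma)g_k/x_k>0$. Summation shows that the mean $\bar z$ of $z_0,\dots,z_{n-1}$ satisfies $\kappa\bar z\le\chi'\kappa+\Delta+\tau D/n$. By (12), $0<g_{k+1}/g_k\le1-\beta/z_k$. The inequalities between the geometric, arithmetic and harmonic means give $g_n/g_0\le(1-\beta/\bar z)^n$, which proves (5).

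*The reward.* By (11), $\tau J\le\lambda y+\Delta\sqrt J/2\le\lambda y+\tau J/2+\Delta^2/(8\tau)$. Hence $\tau\mathbb E_\mu J\le(2+4\zeta)\kappa$. Using (9), (10) and the equality in (11),

$$\begin{aligned}\tau(D_k-D_{k+1})&\ge\mathbb E_{d^u}\big[\langle u-\pi_k,f\rangle-\tau J\big]\\&\ge(1-\gamma)\big(R(u)-R(\pi_k)+\lambda g_k\big)-(2+4\zeta)\chi\kappa.\end{aligned}$$

Drop $\lambda g_k\ge0$ and sum over $k<n$ to obtain (6). ∎

Corollary 2 follows from monotonicity and (5), with $u$ feasible or strictly feasible.

## C Lower Bounds

In both constructions $\tau\ge\tau_0$, so $\nu_k=\tau$ at every step.

*Proof of Theorem 5(a).* On $[0,\infty)$, let $V(z)=z$ and $Q(z)=\Delta\mathbf 1_{\{z>0\}}$. Let $q_0$ put mass $e^{-D}$ at $0$, and spread the rest as a Gamma distribution with rate $1$ and a shape $\alpha$ chosen below.

By Theorem 2, $q_k$ consists of an atom at $0$ and a Gamma component with shape $\alpha$, rate $b_k$ and mass $m_k$. Put $t_k=b_{k+1}/b_k>1$ and $o_k=(1-m_k)/m_k$. Since $v_k=\alpha m_k/b_k$ and $\lambda_k=\tau(b_{k+1}-b_k)$, the update becomes

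$$o_{k+1}=o_k\,t_k^\alpha e^{-\Delta/\tau},\qquad\alpha(t_k-1)\Big(m_k-\frac{m_{k+1}}{t_k}\Big)=\frac\kappa\tau. \tag{13}$$

Let $D'=\log(e^D-1)$, so that $o_0=e^{-D'}$ and $D'\ge D/2$. Put $s=(\Delta+\tau D/n)/\kappa$ and $s'=(\Delta+\tau D'/n)/\kappa\ge s/2$. The function $\psi(t)=t\log t/(t-1)^2$ takes every positive value on $(1,\infty)$. Choose $t$ with $\psi(t)=s'/2$, and set $\alpha=2\kappa t/(\tau(t-1)^2)$. Then $\alpha\log t=\Delta/\tau+D'/n$.

We show by induction that $o_k\le e^{-D'(1-k/n)}$ for $k\le n$. This bound implies $m_k\ge1/2$. If $t_k>t$, the first equation of (13) gives $m_{k+1}<m_k$, and the second gives

$$\frac\kappa\tau\ge\alpha m_k\frac{(t_k-1)^2}{t_k}>\frac{\alpha(t-1)^2}{2t}=\frac\kappa\tau,$$

a contradiction. So $t_k\le t$ and $o_{k+1}\le o_ke^{D'/n}$, which completes the induction.

It follows that $v_n/v_0\ge t^{-n}/2$. Finally, $\log t\le(t-1)/\sqrt t$ gives $\psi(t)\le1/(\sqrt t-1)$. Therefore

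$$t\le(1+4/s)^2\le(1+1/s)^8=\rho_n^{-8}.\qquad∎$$

*Proof of Theorem 5(b).* The upper bound is (3). For the lower bound, fix $0<\xi<\min\{\kappa,A/3\}$ and define $r\in(0,1)$ by

$$\frac{\kappa r}{1-r}=\Delta+\frac{A-3\xi}{n}.$$

Take points $j=0,\dots,n$ with $V(j)=r^j$ and $Q(j)=\Delta$, and a point $*$ with $V(*)=Q(*)=0$. Define

$$\lambda_k^*=\frac{\kappa}{r^k-r^{k+1}},\qquad\Lambda_k^*=\sum_{i<k}\lambda_i^*,$$

$$h_0=0,\qquad h_{j+1}=h_j+(\Lambda_j^*+\xi)(r^j-r^{j+1}),\qquad h_*=A-\xi.$$

Let $q_0\propto e^{-h/\tau}$. We let $\tau\to0$, taking $\varepsilon$ large enough that $\tau\ge\tau_0$. Then $\tau\log(1/q_0(S))\to A-\xi$, so the instance is allowed for small $\tau$.

With $\Lambda_k=\sum_{i<k}\lambda_i$, we have $q_k\propto e^{-E/\tau}$, where $E(j)=h_j+\Lambda_kr^j$ and $E(*)=h_*+k\Delta$. At $\Lambda_k=\Lambda_k^*$, the difference

$$E(j+1)-E(j)=(\Lambda_j^*+\xi-\Lambda_k^*)(r^j-r^{j+1})$$

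is negative for $j<k$ and positive for $j\ge k$. Summation by parts gives, for $k\le n$,

$$E(k)=\frac{k\kappa r}{1-r}+\xi(1-r^k)\le k\Delta+A-2\xi<E(*).$$

So $k$ is the unique minimizer of $E$ for all $\Lambda_k$ near $\Lambda_k^*$.

We show by induction that $\Lambda_k\to\Lambda_k^*$, and hence $v_k\to r^k$. This is immediate for $k=0$. Let $w(\lambda)$ be the mean violation under the distribution proportional to $q_ke^{(Q-\lambda V)/\tau}$. It is nonincreasing in $\lambda$, so $\lambda_k$ is the unique zero of the strictly increasing function $v_k-w(\lambda)-\kappa/\lambda$. Near $\lambda_k^*$, this function converges to $r^k-r^{k+1}-\kappa/\lambda$, which changes sign at $\lambda_k^*$. Thus $\lambda_k\to\lambda_k^*$, which completes the induction.

Consequently $v_n/v_0\to r^n$. Letting $\xi\to0$ finishes the proof. ∎
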